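\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}

\title{Counting Rows: A Short Proof of Universality for GradMetaNet}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networks that take the gradients of other networks as input should not depend on how neurons or datapoints are ordered. GradMetaNet, introduced by Gelberg et al., has this property. It also approximates every continuous equivariant map on compact sets that avoid an explicit exceptional set. The known proof combines invariant polynomials, quotient spaces, and the universality theorems of two other equivariant architectures. In this paper, we give a short proof of the full theorem whose only external ingredient is the classical approximation theorem for one-hidden-layer networks. It rests on three observations: (1) batch sums identify the neurons, (2) two layers can then count how often a given gradient occurs in the batch, and (3) by compactness, finitely many such counters suffice. The proof also shows that two equivariant layers before pooling are enough, and a small example shows that one is not.
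\end{abstract}

\section{Introduction}

The gradients of a network on a batch of datapoints form an array with a row for each datapoint and a column for each neuron. Reordering the rows, or the columns within a hidden layer, does not change what the array describes. GradMetaNet \cite{gelberg} is an architecture that maps such arrays to parameter space while respecting both symmetries. The main theorem about it \cite[Theorem~6.2]{gelberg} says that it is universal on compact sets where no two neurons of a hidden layer have the same batch sum.

The proof in \cite[Appendix~E.2]{gelberg} takes three supporting propositions and six lemmas. It factors the target map through a space of neuron features, using orbit-separating polynomials and a quotient space. It then extends both factors to maps that are equivariant under a larger group. Finally, it approximates one factor by the universality theorem for sets of symmetric elements \cite{dss}, and the other by the universality theorem for Set2Graph \cite{set2graph}. Both of these theorems have substantial proofs of their own.

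\textbf{Our approach.} We never ask the equivariant layers to approximate anything. They only have to tell two given inputs apart, which is a finite problem. (1) \textbf{Tagging neurons:} a neuron's batch sum and positional code together identify it, so each row can be recorded as a set of (tag, entry) pairs. (2) \textbf{Counting rows:} a single formula, computed by two layers and pooling, tests the tag of a neuron and counts the rows equal to a given set. These counts determine the input and the neuron up to symmetry. (3) \textbf{Approximating once:} compactness selects finitely many counters, and the model's final MLP approximates the target from their values.

The complete argument is Appendix~\ref{apx:universality}. It has one supporting proposition, and it uses no invariant theory, no quotient spaces, and no earlier result on equivariant networks.

\section{Related Work}

The closest works are \cite{gelberg}, which contains the only earlier proof of the theorem that we know of, and Maron et al.\ \cite{dss}. The idea of aligning the elements of a set by their sum, and of excluding the inputs where this sum is degenerate, comes from \cite{dss}. Our tags are that idea. The equivariant theorem of \cite{dss} expands equivariant polynomials, following Segol and Lipman \cite{segol}, and Finkelshtein et al.\ \cite{finkelshtein} carry these techniques to further symmetry groups. Dayan et al.\ \cite{dayan} prove universality of weight-space networks outside a similar exceptional set.

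Deducing approximation from separation is a standard strategy, usually carried out with a version of the Stone--Weierstrass theorem \cite{chen2019,keriven,azizian}. Separation is studied one output entry at a time in \cite{geerts,pacini}, and Chen et al.\ \cite{milp} apply the strategy to bipartite graphs whose vertices receive distinct colors. We prove the instance we need directly, using the formula from McShane's extension theorem \cite{mcshane}. Recovering a multiset from sums of indicator functions is familiar from the analysis of set and graph networks \cite{deepsets,xu}. Our contribution is the counting formula \eqref{eq:counter}, and the observation that it replaces the factorization, the extension lemmas, and both universality theorems used in \cite{gelberg}.

\section{Background}

\textbf{Notation.} We write $[b]=\{1,\dots,b\}$, and $\one[A]$ for the indicator of a statement $A$. The activation $\sigma:\R\to\R$ is continuous and not a polynomial; ReLU is an example. A \emph{shallow network} on $\R^m$ is a finite linear combination of \emph{hidden units} $s\mapsto\sigma(\langle \alpha,s\rangle+\beta)$, with $\alpha\in\R^m$ and $\beta\in\R$.

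\textbf{Approximation and interpolation.} We use one published result.

\begin{theorem}[Leshno et al.\ \cite{leshno}; see also {\cite[Theorem~3.1]{pinkus}}]\label{thm:classical}
Every continuous function $\R^m\to\R$ can be approximated by shallow networks, uniformly on any given compact set.
\end{theorem}

In particular, shallow networks \emph{interpolate} arbitrary values on any finite set $S\subset\R^m$. Indeed, their restrictions to $S$ form a dense linear subspace of the finite-dimensional space $\R^S$, and hence all of it.

\section{Gradient Arrays and Their Symmetries}

\textbf{Inputs and outputs.} Let $V=V_0\sqcup\dots\sqcup V_L$ be the neurons of an MLP, grouped by layer, and let $n=|V|$. The input space $\Gamma_b[f]$ consists of arrays $x=(x_{iv})_{i\in[b],\,v\in V}$ with entries in $\R^f$. For gradients, $f=2$, and $x_{iv}$ holds the activation and the backpropagated signal of neuron $v$ on datapoint $i$. As in the appendix of \cite{gelberg}, we allow any $f\ge1$.

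We index a weight by its two endpoints, and the bias of a neuron $v$ by $(v,v)$. The parameter space is then $\Theta=\R^P$, where
\[
P=\bigcup_{l=1}^L (V_{l-1}\times V_l)\ \cup\ \{(v,v):v\in V\setminus V_0\}.
\]

\textbf{Symmetries.} Let $G$ be the group of permutations of $V$ that preserve each hidden layer and fix every input and output neuron. The group $G_b=S_b\times G$ acts on arrays by $((\tau,\pi)\cdot x)_{\tau(i),\pi(v)}=x_{iv}$. A map $F$ into $\Theta$ is \emph{$G_b$-equivariant} if
\begin{equation}\label{eq:equivariance}
F((\tau,\pi)\cdot x)_{\pi(u),\pi(v)}=F(x)_{uv}
\qquad\text{for all }(\tau,\pi)\in G_b,\ (u,v)\in P.
\end{equation}

\textbf{The exceptional set.} Following \cite{gelberg}, define\footnote{The display defining $\cE$ in \cite[Appendix~E.2]{gelberg} has misprinted indices. We state the condition as the proof there uses it: the sums run over the batch, and neurons of one layer are compared.}
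\[
\cE=\Big\{x\in\Gamma_b[f]:\ \sum_{i}x_{iu}=\sum_{i}x_{iv}\ \text{ for some }u\neq v\text{ in the same hidden layer}\Big\}.
\]

\section{GradMetaNet}\label{sec:model}

We recall the architecture of \cite{gelberg}. A model of depth $(k_1,k_2)$ has the form
\[
\Phi=L_{\mathrm{Prod}}\circ
\underbrace{(\sigma\circ L_{\Gamma})^{k_2}\circ L_{\mathrm{Pool}}\circ(\sigma\circ L_{\Gamma_b})^{k_1}\circ\mathrm{PE}}_{\text{encoder}},
\]
where every layer has its own parameters and any number of channels.
\begin{enumerate}[label=(\Roman*)]
\item $\mathrm{PE}(x)_{iv}=(x_{iv},p_v)$. The fixed code $p_v$ identifies the layer of a hidden neuron, and identifies an input or output neuron individually. Thus $p_u=p_v$ exactly when $u=v$ or when $u$ and $v$ lie in the same hidden layer.
\item $L_{\Gamma_b}(z)_{iv}=M_1z_{iv}+M_2\sum_{j}z_{jv}+M_3\sum_{w}z_{iw}+M_4\sum_{j,w}z_{jw}+c$ is the layer of \cite{hartford}.
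\item $L_{\mathrm{Pool}}(z)_v=M_1\sum_i z_{iv}+M_2\sum_{i,w}z_{iw}$.
\item $L_\Gamma(z)_v=M_1z_v+M_2\sum_w z_w+c$ is the layer of \cite{deepsets}.
\item $L_{\mathrm{Prod}}(z)$ has weight entries $\mathrm{MLP}_1(z_u,z_v)$ and bias entries $\mathrm{MLP}_2(z_v)$.
\end{enumerate}
The usual bias vectors $c$ are not displayed in \cite{gelberg}. Appendix~\ref{apx:bias} explains how the positional codes can supply them.

\textbf{Encoders.} An encoder is a continuous map that assigns a vector $h(x)_v$ to each neuron $v$. We call it \emph{scalar} if it has one output channel. Finitely many scalar encoders of the same depth, run on disjoint channels, form a single encoder of that depth.

\section{Theoretical Analysis}

\textbf{Separating neurons.} Define the \emph{tag} of a neuron $v$ to be its column sum after positional encoding:
\[
t_v(x)=\sum_i \mathrm{PE}(x)_{iv}=\Big(\sum_i x_{iv},\ b\,p_v\Big).
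\]
The condition $x\notin\cE$ says exactly that the $n$ tags of $x$ are distinct. Under this condition, the values that encoders take at one neuron determine both the input and that neuron, up to symmetry.

\begin{proposition}\label{prop:separation}
Fix $k_1\ge2$ and $k_2\ge0$. Let $x,y\in\Gamma_b[f]\setminus\cE$ and $u,u'\in V$, and suppose that $h(x)_u=h(y)_{u'}$ for every scalar encoder $h$ of depth $(k_1,k_2)$. Then $y=(\tau,\pi)\cdot x$ and $u'=\pi(u)$ for some $(\tau,\pi)\in G_b$, where $\pi$ depends only on $x$ and $y$.
\end{proposition}

\textbf{Expressive power.} Each output entry of a model is an MLP applied to the encodings of its endpoints. By Proposition~\ref{prop:separation}, such encodings carry all the information on which an equivariant target can depend. A compactness argument then gives \cite[Theorem~6.2]{gelberg}, with the addition that the depth can be prescribed.

\begin{theorem}\label{thm:main}
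Fix $k_1\ge2$ and $k_2\ge0$. Let $\cK\subset\Gamma_b[f]\setminus\cE$ be compact and $G_b$-invariant, and let $F:\cK\to\Theta$ be continuous and $G_b$-equivariant. Then $F$ is a uniform limit on $\cK$ of GradMetaNet models of depth $(k_1,k_2)$.
\end{theorem}

\textbf{Importance of the second layer.} The bound on $k_1$ cannot be lowered. This fact plays no part in the proof of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:depth}
If $b\ge2$ and $n\ge4$, then Theorem~\ref{thm:main} fails for $k_1=1$, whatever the value of $k_2$.
\end{proposition}

All three statements are proved in Appendix~\ref{apx:theory}.

\section{Conclusion and Limitations}

\textbf{Conclusion.} GradMetaNet is universal because it can count. One layer attaches tags to the entries, a second recognizes a tagged row, and pooling counts the occurrences of that row. All approximation takes place in the final MLP.

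\textbf{Limitations and future work.} Like the original proof, ours gives no bound on the width, and it concerns gradients of MLPs. The assumption $\cK\cap\cE=\emptyset$ is the same as in \cite{gelberg}, where Appendix~E.3 discusses why it cannot simply be dropped. It would be useful to bound the width in terms of the regularity of $F$ and the distance from $\cK$ to $\cE$.

\appendix

\section{Theory}\label{apx:theory}

\subsection{Universal Approximation}\label{apx:universality}

We first deduce the theorem from Proposition~\ref{prop:separation}, and then prove the proposition.

\paragraph{Proof of Theorem~\ref{thm:main}.}
Let $X$ be the compact space $\cK\times P$. For $a=(x,u,v)\in X$ and an encoder $h$, write
\[
F(a)=F(x)_{uv},\qquad h(a)=\big(h(x)_u,\,h(x)_v\big).
\]
Suppose that $a=(x,u,v)$ and $a'=(y,u',v')$ satisfy $h(a)=h(a')$ for every scalar encoder $h$ of depth $(k_1,k_2)$. Apply Proposition~\ref{prop:separation} to $u,u'$ and to $v,v'$. Both applications give the same $\pi$, so $y=(\tau,\pi)\cdot x$ and $(u',v')=(\pi(u),\pi(v))$. By \eqref{eq:equivariance}, $F(a)=F(a')$.

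Fix $\epsilon>0$. By the previous paragraph, the open sets $\{(a,a'):h(a)\ne h(a')\}$ cover the compact set
\[
C=\{(a,a')\in X^2: F(a)-F(a')\ge\epsilon\}.
\]
Choose a finite subcover, given by $h_1,\dots,h_m$ with $m\ge1$, and combine these into one encoder $H$. The continuous function $\|H(a)-H(a')\|$ is positive on $C$, hence bounded away from zero there. Since $F$ is bounded, a sufficiently large $\lambda>0$ satisfies
\begin{equation}\label{eq:lipschitz}
F(a)-\epsilon\ \le\ F(a')+\lambda\|H(a)-H(a')\|
\end{equation}
on $C$. Outside $C$, inequality \eqref{eq:lipschitz} holds by the definition of $C$. Now define the $\lambda$-Lipschitz function
\[
g(s)=\min_{a'\in X}\big(F(a')+\lambda\|s-H(a')\|\big),\qquad s\in\R^{2m}.
\]
Then $F(a)-\epsilon\le g(H(a))\le F(a)$ for all $a\in X$. The lower bound is \eqref{eq:lipschitz}, and the upper bound comes from taking $a'=a$.

By Theorem~\ref{thm:classical}, some shallow network $N$ is within $\epsilon$ of $g$ on the compact set $H(X)$. Let $\Phi$ be the model with encoder $H$, with $\mathrm{MLP}_1=N$, and with $\mathrm{MLP}_2(z)=N(z,z)$. For every $a=(x,u,v)\in X$ we have $\Phi(x)_{uv}=N(H(a))$, which is within $2\epsilon$ of $F(x)_{uv}$. \qed

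\paragraph{Proof of Proposition~\ref{prop:separation}.}
For $z\in\{x,y\}$ and $i\in[b]$, define the \emph{tagged row}
\[
R_i(z)=\{(t_w(z),z_{iw}):w\in V\}.
\]
This set has exactly $n$ elements, because the tags of $z$ are distinct.

\emph{Step 1: a counting formula.} Let $R$ be any tagged row of $x$, and let $t=t_u(x)$. Take $\varphi$, $\psi$, $\rho$ to be the indicator functions of the sets $R$, $\{t\}$, $\{n+1\}$, respectively, and put
\begin{equation}\label{eq:counter}
h(z)_v=\sum_{i=1}^b\rho\Big(\psi\big(t_v(z)\big)+\sum_{w\in V}\varphi\big(t_w(z),z_{iw}\big)\Big).
\end{equation}
The argument of $\rho$ is $\one[t_v(z)=t]+|R_i(z)\cap R|$. It equals $n+1$ exactly when $t_v(z)=t$ and $R_i(z)=R$. Hence
\begin{equation}\label{eq:count}
h(z)_v=\one[t_v(z)=t]\cdot\#\{i:R_i(z)=R\}\qquad\text{for }z\in\{x,y\},\ v\in V.
\end{equation}

\emph{Step 2: an encoder computes it.} On the two inputs $x$ and $y$, formula \eqref{eq:counter} evaluates $\varphi,\psi,\rho$ at finitely many points. Replace them by shallow networks with the same values at those points. This preserves \eqref{eq:count}, and it makes $h$ a scalar encoder of depth $(2,0)$:
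\begin{itemize}
\item At position $(i,v)$, the first layer reads $z_{iv}$ through $M_1$ and $t_v(z)$ through $M_2$. It outputs the hidden units of $\varphi(t_v(z),z_{iv})$ and of $\psi(t_v(z))$.
\item The argument of $\rho$ is linear in these units and in their sums along row $i$. The second layer reads them through $M_1$ and $M_3$, and outputs the hidden units of $\rho$.
\item $L_{\mathrm{Pool}}$ sums over $i$ and applies the output weights of $\rho$.
\end{itemize}
So, for depth $(2,0)$, the hypothesis gives $h(x)_u=h(y)_{u'}$.

The same equality follows for larger depths. To reach $k_1$, follow $\rho$ by $k_1-2$ shallow networks that fix $0$ and $1$, each taking one layer. If the two values differed, then $k_2$ further layers $s\mapsto\sigma(\alpha s+\beta)$ after pooling could keep them different, since $\sigma$ is not constant. This would contradict the hypothesis.

\emph{Step 3: reading off the symmetry.} By \eqref{eq:count}, the equality $h(x)_u=h(y)_{u'}$ says
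\[
\#\{i:R_i(x)=R\}=\one[t_{u'}(y)=t_u(x)]\cdot\#\{i:R_i(y)=R\}.
\]
The left side is positive. Therefore $t_{u'}(y)=t_u(x)$, and $R$ occurs equally often in $x$ and in $y$. This holds for every tagged row $R$ of $x$, and both arrays have $b$ rows. Hence some $\tau\in S_b$ satisfies
\[
R_{\tau(i)}(y)=R_i(x)\qquad\text{for all }i\in[b].
\]
Comparing first coordinates, $x$ and $y$ have the same $n$ distinct tags. So there is a unique permutation $\pi$ of $V$ with $t_{\pi(v)}(y)=t_v(x)$ for all $v$. It depends only on $x$ and $y$, and $\pi(u)=u'$. Equal tags have equal positional codes, so $\pi\in G$. Finally, comparing the second coordinates attached to the tag $t_v(x)$ gives $y_{\tau(i),\pi(v)}=x_{iv}$. That is, $y=(\tau,\pi)\cdot x$. \qed

\subsection{Importance of the Second Layer}

\paragraph{Proof of Proposition~\ref{prop:depth}.}
We use only the first of the $f$ input channels and set the others to zero. Let $r\in\R^V$ have distinct entries. Let $s,s'\in\R^V$ equal $(1,1,-1,-1)$ and $(1,-1,1,-1)$ on four fixed neurons, and vanish elsewhere. Let $x$ have rows $r+s,\,r-s,\,r,\dots,r$, and define $y$ in the same way from $s'$.

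All rows of both arrays have the same sum, and column $v$ has sum $b\,r_v$ in both. So the output of the first layer at $(i,v)$ is a function of $v$ and the entry at $(i,v)$, and this function is the same for $x$ and $y$. Each column of $y$ is a rearrangement of the corresponding column of $x$. Pooling therefore gives the same result on both, and $\Phi(x)=\Phi(y)$ whenever $k_1=1$.

The column sums are distinct, so $x,y\notin\cE$. For the same reason, $y=(\tau,\pi)\cdot x$ would force $\pi$ to be the identity. This is impossible, because $r+s'$ is not a row of $x$. Let $\cK$ be the union of the two orbits, and let all entries of $F$ be $0$ on the orbit of $x$ and $1$ on the orbit of $y$. Then $F$ is continuous and equivariant, and every model with $k_1=1$ has error at least $1/2$. \qed

\section{Architecture Details}\label{apx:bias}

\paragraph{Bias vectors.} Suppose that the vectors $c$ are removed from the layers in Section~\ref{sec:model}, and that $\sum_v p_v\ne0$. The latter holds, for example, when some coordinate of the code is positive at every neuron. The $M_4$ term of the first layer then reads the nonzero constant vector $b\sum_v p_v$, so it can produce any bias. One extra channel holding a nonzero constant, passed from layer to layer, supplies all later biases. Theorem~\ref{thm:main} therefore holds unchanged.

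For $\sigma=\mathrm{ReLU}$, one more layer removes the need for any condition on $\sum_v p_v$. Start with the bias-free layer $z\mapsto(\sigma(z),\sigma(-z))$. The next layer can recover $z=\sigma(z)-\sigma(-z)$ linearly. Since $|z|=\sigma(z)+\sigma(-z)$, its $M_4$ term can also read the constant $b\sum_v\|p_v\|_1$, which is positive because the codes are not all equal. The previous construction then applies.

\end{document}
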